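# On the Dimension Gap below the Geoffrion Trade-off Bound $m-1$ in Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a problem with $m$ criteria, every minimizer of the sum of the criteria is Geoffrion proper with trade-off bound $m-1$. This bound can therefore retain an entire efficient frontier of dimension $m-1$. We ask how much can be retained under a smaller bound. For $m\ge3$, we show that the largest possible Hausdorff dimension of the proper part of the frontier is discontinuous at $m-1$, and that the jump has order exactly $1/m$. Under every bound smaller than $m-1$, and without any assumption on the problem, the dimension is at most $m-1-c/m$, where $c>0$ is an absolute constant. Conversely, we construct problems with linear criteria and Cantor-type feasible sets whose dimensions approach $m-1-1/(m-1)$ as the bound approaches $m-1$ from below. The same critical exponent governs the number of proper outcomes of integer-valued problems, and it bounds the covering numbers of approximate proper outcomes of bounded problems.

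**Keywords:** Geoffrion proper optimality; multicriteria optimization; trade-offs; Hausdorff dimension; heat flow

**AMS Subject Classification:** 90C29; 90C26; 28A80; 05D05

## 1. Introduction

We study the multicriteria optimization problem

$$\begin{aligned}&\min f(x):=(f_1(x),\dots,f_m(x)),\\&\text{subject to } x\in X,\end{aligned}$$

abbreviated $(f,X)$, where $X\subseteq\mathbb R^n$ and $m\ge3$. Neither convexity nor continuity is assumed. We put $I:=\{1,\dots,m\}$ and write $\mathbf 1$ for the vector of ones, $\mathbf e_i$ for the coordinate vectors, $\|\cdot\|$ for the maximum norm, and $\max v$ for the largest entry of $v$.

Geoffrion [1] proposed to discard the Pareto optimal solutions whose trade-offs are unbounded. Shukla, Dutta, Deb and Kesarwani [2] let the decision maker fix the bound in advance, and showed that the resulting notion is stable under approximation.

**Definition 1.1** *Let $M>0$ and $\epsilon\in\mathbb R^m_+$. A point $x_0\in X$ is Geoffrion $(M,\epsilon)$-proper if, whenever $x\in X$ and $f_i(x)<f_i(x_0)-\epsilon_i$, some $j\in I$ satisfies $f_j(x)>f_j(x_0)-\epsilon_j$ and*

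$$\frac{f_i(x_0)-f_i(x)-\epsilon_i}{f_j(x)-f_j(x_0)+\epsilon_j}\le M.$$

Such points are automatically $\epsilon$-Pareto optimal. They form the set $\mathcal G_{M,\epsilon}(f,X)$, and we call their images under $f$ *proper outcomes*.

The existence theory for this notion starts at $M=m-1$. If $\sum_if_i$ is bounded below on a nonempty set $X$ and $\epsilon>0$, then $\mathcal G_{M,\epsilon}(f,X)\neq\emptyset$ for all $M\ge m-1$ [2, Proposition 2.4]. The underlying observation goes back to [1]: every minimizer of $\sum_if_i$ is $(m-1,0)$-proper. Its weighted version [3, Theorem 4.2] also needs $M\ge m-1$.

Examples in [2, 3] show that smaller bounds may still admit solutions. We are not aware of a published estimate of how large the solution set can then be. We measure its size in two ways.

**Definition 1.2** *Let $d_m(M)$ be the supremum of the Hausdorff dimension $\dim_H f(\mathcal G_{M,0}(f,X))$ over all problems with $m$ criteria. Let $\nu_m(N)$ be the largest cardinality of $f(\mathcal G_{M,0}(f,X))$ over all $M<m-1$ and all problems with $f(X)\subseteq\{0,\dots,N\}^m$.*

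The function $d_m$ is nondecreasing and equals $m-1$ for $M\ge m-1$. With the bound $m-1$, an integer-valued problem can have of the order of $N^{m-1}$ proper outcomes. This raises two questions.

*Q1. Does $d_m(M)$ tend to $m-1$ as $M$ increases to $m-1$?*

*Q2. How fast does $\nu_m(N)$ grow?*

We show that one number $\gamma_m$ answers both, and we determine it up to an absolute constant factor:

$$\lim_{M\uparrow m-1}d_m(M)=\lim_{N\to\infty}\frac{\log\nu_m(N)}{\log N}=m-1-\gamma_m,\qquad \frac cm\le\gamma_m\le\frac1{m-1}.\tag{1}$$

Thus any reduction of the bound $m-1$, however small, lowers the attainable dimension by a fixed amount. For $C^\infty$ criteria on a box, at least one full dimension is lost. For Lipschitz criteria on a box, the loss can be as small as order $1/m$.

Section 2 proves that the two limits in (1) agree and constructs the examples giving $\gamma_m\le1/(m-1)$. Section 3 proves $\gamma_m\ge c/m$, which is the main part of the work. Section 4 contains concluding remarks.

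## 2. Characterization and construction results

We begin by writing Definition 1.1 as a single inequality. This is a reformulation of [2, Proposition 2.2, Part 1].

**Lemma 2.1** *A point $x_0\in X$ belongs to $\mathcal G_{M,\epsilon}(f,X)$ if and only if*

$$\max w\le M\max(-w)\qquad\text{for all } w=f(x_0)-f(x)-\epsilon,\ x\in X.$$

*Proof.* If $\max w\le0$, the definition requires nothing and the inequality holds. If $\max w>0$, the definition requires $\max(-w)>0$ together with the inequality, and the inequality already forces $\max(-w)>0$. □

*Remark 1* If $\sum_iv_i=0$, then $\max v\le(m-1)\max(-v)$. So for $f=\mathrm{id}$ on the standard simplex, every feasible point is $(m-1,0)$-proper. On the other hand, a difference $v$ of two Pareto optimal outcomes satisfies $\|v\|\le\max v-\min v$. Hence every efficient frontier is a Lipschitz image of its projection onto $\mathbf 1^\perp$. This gives $d_m(M)=m-1$ for $M\ge m-1$.

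The slack at the critical bound is

$$\Psi(v):=(m-1)\max(-v)-\max v.$$

This function is positively homogeneous and $m$-Lipschitz, and $\Psi(v-l\mathbf 1)=\Psi(v)+ml$ for $l\in\mathbb R$. For $0<\kappa\le1$, Lemma 2.1 gives

$$\Psi(v)\ge\kappa\|v\|\quad\forall v\in f(X)-f(X)\qquad\Longrightarrow\qquad\mathcal G_{m-1-\kappa,0}(f,X)=X.\tag{2}$$

Call $A\subseteq\mathbb Z^m$ *strictly balanced* if $\Psi(a-a')>0$ for all distinct $a,a'\in A$. A nonzero $v$ with $\max v\le M\max(-v)$ has $\max(-v)>0$, and so $\Psi(v)>0$ if $M<m-1$. Conversely, (2) applies to every finite strictly balanced set with $f=\mathrm{id}$. Therefore $\nu_m(N)$ is the largest size of a strictly balanced subset of $\{0,\dots,N\}^m$.

The next two propositions pass between continuous and integer-valued problems.

**Proposition 2.2** *Let $M<m-1$, $f(X)\subseteq[0,1]^m$, $0<\tau\le1$ and $\|\epsilon\|\le\tau$. Let $L$ be an integer larger than $2m/\min\{1,m-1-M\}$. Then $f(\mathcal G_{M,\epsilon}(f,X))$ meets at most $L^m\nu_m(\lfloor1/\tau\rfloor)$ of the cubes $\tau(a+[0,1)^m)$, $a\in\mathbb Z^m$.*

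*Proof.* Let $a,a'$ index two cubes that are met, and put $v=a-a'$. Lemma 2.1, with the errors from $\epsilon$ and from rounding, gives

$$\max v\le M\max(-v)+2(M+1)\le M\max(-v)+2m.$$

Suppose that $v\in L\mathbb Z^m\setminus\{0\}$. If $v\ge0$, then $L\le\max v\le2m$, which is impossible. Hence $\max(-v)\ge L$, and $\Psi(v)\ge(m-1-M)L-2m>0$. The indices in each of the $L^m$ residue classes thus form a strictly balanced subset of $\{0,\dots,\lfloor1/\tau\rfloor\}^m$. □

We use the following standard facts [4, Chapters 2, 3 and 9]. Hausdorff dimension is countably stable and is at most the lower box dimension. A compact set that is the disjoint union of $k$ similar copies of itself, each scaled by $1/b$, has Hausdorff dimension $\log k/\log b$.

**Proposition 2.3** *The limit $\lim_{N\to\infty}\log\nu_m(N)/\log N$ exists and equals $\lim_{M\uparrow m-1}d_m(M)$.*

*Proof.* A proper point remains proper when the feasible set is restricted to a subset containing it. Restrict a problem to the preimage of a unit cube, and apply Proposition 2.2 with $\epsilon=0$ and $\tau=1/N$. Countable stability gives $d_m(M)\le\liminf_N\log\nu_m(N)/\log N$ for every $M<m-1$.

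Conversely, let $A\subseteq\{0,\dots,N\}^m$ be nonempty and strictly balanced. Put $b=2mN+1$, $f=\mathrm{id}$ and

$$X=\Big\{\sum_{k\ge1}a^{(k)}b^{-k}\ \Big|\ a^{(k)}\in A\Big\}.$$

If two digit sequences first differ at position $k$, the corresponding points differ by $v=b^{-k}(a-a'+w)$, where $a\ne a'$ and $\|w\|\le1/(2m)$. Since $\Psi(a-a')$ is a positive integer,

$$\Psi(v)\ge\tfrac12b^{-k}\ge\frac{\|v\|}{2N+2}.$$

By (2), all of $X$ is proper for some $M<m-1$. Distinct sequences give distinct points, so $\dim_HX=\log|A|/\log(2mN+1)$. It follows that $\sup_{M<m-1}d_m(M)\ge\limsup_N\log\nu_m(N)/\log N$. □

We define $\gamma_m$ by writing the common limit as $m-1-\gamma_m$. The next construction uses $m$ Cantor sets, no $m-1$ of which have a common nonzero difference, even approximately.

**Theorem 2.4** *For every $d<m-1-\frac1{m-1}$ there are $M<m-1$, a compact set $X\subseteq[0,1]^m$ and a linear map $f$ such that*

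$$\mathcal G_{M,0}(f,X)=X\qquad\text{and}\qquad\dim_Hf(X)>d.$$

*Moreover, $f(X)$ consists of $(M,0)$-proper outcomes of a problem with Lipschitz criteria on $[0,1]^m$. In particular, $\gamma_m\le1/(m-1)$.*

*Proof.* For a large integer $q$, choose distinct primes $q_1,\dots,q_m\in[q,2q]$. Put $R=q^{m-1}$ and $b=5R$, and let

$$X=T_1\times\dots\times T_m,\qquad T_j=\Big\{\sum_{k\ge1}a_kb^{-k}\ \Big|\ a_k\in q_j\mathbb Z\cap[0,R)\Big\}.$$

Each digit set has at least $q^{m-2}/2$ elements. Therefore

$$\dim_HX\ge\frac{m\log(q^{m-2}/2)}{\log(5q^{m-1})}\ \xrightarrow[q\to\infty]{}\ \frac{m(m-2)}{m-1}=m-1-\frac1{m-1}.$$

Fix $q$ so that $\dim_HX>d$.

Let $y\in X-X$. Choose $i$ with $y_i=\max y$ and put $\mu=\max_{j\ne i}|y_j|$. We claim that

$$\max_{j\ne i}y_j-\min_{j\ne i}y_j\ge\frac{\mu}{2R}.\tag{3}$$

We may assume $\mu>0$. Write $y_j=\sum_ky_{jk}b^{-k}$ with $y_{jk}\in q_j\mathbb Z$ and $|y_{jk}|\le R-1$. Let $k$ be the first position at which some $y_{jk}$ with $j\ne i$ is nonzero. These $m-1$ integers are not all equal, because a common value would be a nonzero multiple of $\prod_{j\ne i}q_j\ge R$. The later digits contribute at most $b^{-k}/4$ in absolute value to each $y_j$. Thus the left side of (3) is at least $b^{-k}/2$, while $\mu\le Rb^{-k}$. This proves (3).

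Now define

$$\kappa=\frac1{2R(m+1)},\qquad f(x)=x-\frac{1+\kappa}m\Big(\sum_jx_j\Big)\mathbf 1.$$

The eigenvalues of $f$ are $1$ and $-\kappa$, so $f$ preserves dimension. Also $\|f(y)\|\le3\|y\|$.

Since $y_i\ge-\mu$, we have $\|y\|\le y_i+2\mu$, and hence $\sum_jy_j\ge\|y\|-(m+1)\mu$. With (3), this yields

$$\Psi(f(y))=\sum_{j\ne i}(y_j-\min y)+\kappa\sum_jy_j\ge\frac\mu{2R}+\kappa\|y\|-\kappa(m+1)\mu\ge\frac\kappa3\|f(y)\|.$$

By (2), every point of $X$ is proper for $M=m-1-\kappa/3$.

Finally, put $\tilde f(x)=f(x)+3\operatorname{dist}(x,X)\mathbf 1$ on $[0,1]^m$. If $x'\in X$ is nearest to $x$, then $\tilde f(x)\ge f(x')$ componentwise. The function $\max w-M\max(-w)$ is nondecreasing in each $w_j$. Lemma 2.1 therefore gives $X\subseteq\mathcal G_{M,0}(\tilde f,[0,1]^m)$. □

*Remark 2* No such example has $C^\infty$ criteria on a box. Let $M<m-1$, and let $x_0$ be an $(M,0)$-proper point in the relative interior of a face. By Lemma 2.1, every $v$ in the range of the derivative of $f$ along that face at $x_0$ satisfies $\max v\le M\max(-v)$.

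Every hyperplane $w^\perp$ contains a vector violating this inequality. Choose $i$ with $|w_i|$ minimal, and take $v=\mathbf e_i$ if $w_i=0$. Otherwise take $v_i=m-1$ and $v_j=-w_i/w_j$ for $j\ne i$.

Hence the derivative has rank at most $m-2$. A $C^\infty$ map sends its points of rank at most $m-2$ to a set of Hausdorff dimension at most $m-2$ [5, Theorem 3.4.3]. For three criteria, such problems therefore give dimension at most $1$, whereas Theorem 2.4 approaches $3/2$.

## 3. Upper bounds on the set of proper outcomes

The aim of this section is the following theorem.

**Theorem 3.1** *There is an absolute constant $c>0$ such that, for every $m\ge3$ and $N\ge1$,*

$$\nu_m(N)\le C_mN^{m-1-c/m},$$

*where $C_m$ depends only on $m$. One may take $c=10^{-15}$.*

The proof lifts a strictly balanced set to $\mathbb R^{m+1}$, where it lies on the flow lines of $m$ divergence-free fields. We smooth the set and the fields by Gaussians. As the variances decrease, the set can concentrate only if the fields separate from it. To compare these two effects with constants independent of $m$, we adjust the variances to the local slopes of the fields.

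*Remark 3* Heat flow was applied to transversal families of tubes by Bennett, Carbery and Tao [6]. The idea of adapting the covariance along the flow comes from Eldan's stochastic localization [7]. That positivity and a divergence constraint limit concentration is the theme of [8, 9]. The closest combinatorial result known to us is the power saving of Gowers and Long [10] for 2-increasing sequences of triples, and the digit construction in Proposition 2.3 parallels their Lemma 1.7. We use none of these results in the proof.

Fix $N\ge2$ and a nonempty strictly balanced set $A\subseteq\{0,\dots,N\}^m$. The letter $C$ denotes positive constants depending only on $m$. The coordinates of $\mathbb R^{m+1}$ are numbered $0,\dots,m$. From now on, sums over $i$ run over $I$ and sums over $j$ run over $\{0,\dots,m\}$. Put

$$\hat a=\Big(-\sum_ia_i,\ a\Big),\qquad\mathbf d=(0,1,\dots,1),\qquad E=\bigcup_{a\in A}\Big(\hat a+[-\tfrac12,\tfrac12]^{m+1}+\mathbb R\mathbf d\Big).$$

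If distinct $a,a'\in A$ satisfy $a'-a=k\mathbf e_i+l\mathbf 1$ with $k\ge0$, then

$$\hat a'_0-\hat a_0=-k-ml=\Psi(a'-a)\ge1.\tag{4}$$

Exchanging $a$ and $a'$ rules out $k=0$, so $k\ge1$.

*Remark 4* By (4), the set $A$ embeds in $\mathbb Z^m/\mathbb Z\mathbf 1$, and its image contains no cycle with steps $k\mathbf e_1,\dots,k\mathbf e_m$, $k\ge1$. The multidimensional Szemerédi theorem [11] then gives $\nu_m(N)=o(N^{m-1})$. Because of Behrend's construction [12], excluding these cycles alone cannot lower the exponent.

**Lemma 3.2** *For each $i\in I$ there are smooth functions $\rho_i^0,\sigma_i^0$ on $\mathbb R^{m+1}$, bounded together with their first derivatives and invariant under translation along $\mathbf d$, such that*

*(i) $\rho_i^0\ge1_E$ and $\sigma_i^0\ge1_E$;*

*(ii) $\partial_i\rho_i^0+\partial_0\sigma_i^0=0$;*

*(iii) their integrals over any cube of side $N$ are at most $CN^m$.*

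*Proof.* Partition $A$ into classes modulo $\operatorname{span}(\mathbf e_i,\mathbf 1)$. There are at most $(2N+1)^{m-2}$ classes. Fix $i'\in I\setminus\{i\}$. The points $\hat a-a_{i'}\mathbf d$ of one class lie in a plane parallel to $\operatorname{span}(\mathbf e_0,\mathbf e_i)$. By (4), they can be ordered so that coordinates $0$ and $i$ both increase by at least $1$ at each step.

Hence this plane contains a polygonal curve $\mathcal C$, increasing in both coordinates, that includes the segment $p+[-\frac14,\frac14](\mathbf e_0+\mathbf e_i)$ around each such point $p$. Let both ends of $\mathcal C$ be rays parallel to $\mathbf e_0+\mathbf e_i$.

Fix a smooth compactly supported $\chi\ge0$ that equals $4$ on $[-1,1]^{m+1}$. Define, with one curve for each class,

$$\rho_i^0(w)=\sum_{\mathcal C}\int_{\mathbb R}\int_{\mathcal C}\chi(w-y-l\mathbf d)\,dy_i\,dl,\qquad\sigma_i^0(w)=\sum_{\mathcal C}\int_{\mathbb R}\int_{\mathcal C}\chi(w-y-l\mathbf d)\,dy_0\,dl.$$

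Since $y_{i'}=0$ on $\mathcal C$, for fixed $w$ only pairs $(y,l)$ in a set of diameter $C$ contribute. An increasing curve has length at most $C$ in such a set. This gives smoothness and boundedness, and the invariance is clear.

For $w\in E$, the integrand equals $4$ when $y$ lies on one of the prescribed segments and $l$ lies in an interval of length $\frac12$. This proves (i). In $\partial_i\rho_i^0+\partial_0\sigma_i^0$, the inner integrand is the differential of $y\mapsto-\chi(w-y-l\mathbf d)$ along $\mathcal C$, whose integral vanishes. This proves (ii). When $w$ ranges over a cube of side $N$, the contributing pairs lie in a set of diameter $CN$. Each curve then contributes at most $CN^2$, which proves (iii). □

For $t\in(0,\infty)^{m+1}$ let $H_t(w)=\prod_j(2\pi t_j)^{-1/2}e^{-w_j^2/(2t_j)}$. Define positive smooth functions of $(z,t)$ by

$$u=1_E*H_t,\qquad\rho_i=\rho_i^0*H_t,\qquad\sigma_i=\sigma_i^0*H_t.$$

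Each is annihilated by $\frac12\partial_j^2-\partial_{t_j}$ for every $j$. Moreover,

$$\partial_i\rho_i+\partial_0\sigma_i=0,\qquad\sum_i\partial_iu=0.\tag{5}$$

Put $D_j=\sqrt{t_j}\,\partial_j$ and

$$\xi_j=D_j\log u,\qquad\alpha_i=\log(\rho_i/u)\ge0,\qquad\beta_i=\log(\sigma_i/u)\ge0.$$

We parametrize the variances by $\theta>0$ and $s\in\mathbb R^m$:

$$t_i=\theta e^{-s_i},\qquad t_0=\theta\sum_ie^{s_i}.$$

All quantities are now functions of the *state* $(z,\theta,s)$. The parameter $s_i$ is meant to follow the logarithmic slope $\beta_i-\alpha_i$. Define

$$\ell_i=\beta_i-\alpha_i-s_i,\qquad p_i=\frac{\theta e^{s_i}}{t_0},\qquad\lambda_i=\frac{\sigma_i}{\rho_i}\sqrt{\frac{t_i}{t_0}}=e^{\ell_i}\sqrt{p_i},\qquad\lambda_0=1.$$

Let $B=\{i\in I:|\ell_i|>1\}$ be the set of indices for which $s_i$ is far from its target. Note that $\sum_ip_i=1$, and that $\lambda_i^2\le8p_i$ for $i\in I\setminus B$.

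We also need to control Gaussian tails. Let $\langle\cdot\rangle$ denote the average with respect to the probability density $w\mapsto1_E(w)H_t(z-w)/u$, and let $\zeta_j(w)=(w_j-z_j)/\sqrt{t_j}$. With $\delta=e^{-25}$, put

$$P_j=\langle e^{\zeta_j^2/4}\rangle,\qquad\Phi_j=\frac{P_0+P_j}2\ge1,\qquad W_j=\delta\lambda_j^2\Phi_j,\qquad\omega_j=\frac{W_j}{1+W_j}.$$

These are smooth functions of the state. Since $\xi_j=\langle\zeta_j\rangle$, Jensen's inequality gives

$$\max\{\xi_0^2,\xi_j^2\}\le4\log(2\Phi_j)\le4\Phi_j.\tag{6}$$

Finally, set

$$\kappa_i=\tfrac12\operatorname{sgn}\ell_i,\qquad r_i=1+\kappa_i,\qquad r_0=1-\sum_ip_i\kappa_i,$$

so that $\frac12\le r_j\le\frac32$. For a smooth function $\psi$ of the state, define

$$\mathcal L\psi=-\theta\,\partial_\theta\psi+\sum_i\kappa_i\partial_{s_i}\psi+\sum_jr_j\Big(\tfrac12D_j^2\psi+\xi_jD_j\psi\Big),\qquad\Gamma(\psi)=\sum_jr_j(D_j\psi)^2.$$

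The coefficients of $\mathcal L$ are only evaluated pointwise and are never differentiated. For a smooth function $g$ of one variable,

$$\mathcal Lg(\psi)=g'(\psi)\,\mathcal L\psi+\tfrac12g''(\psi)\,\Gamma(\psi).\tag{7}$$

The numbers $r_j$ were chosen so that $\mathcal Lt_j=-r_jt_j$. Hence, if $\psi$ is a function of $(z,t)$,

$$\mathcal L\psi=\frac1u\sum_jr_j\Big(\tfrac12D_j^2-t_j\partial_{t_j}\Big)(u\psi).\tag{8}$$

In particular, $\mathcal L$ annihilates $1/u$, $\rho_i/u$ and $\sigma_i/u$. Taking logarithms and using (7), we obtain

$$\mathcal L\log u=\tfrac12\sum_jr_j\xi_j^2,\qquad\mathcal L\alpha_i=-\tfrac12\Gamma(\alpha_i),\qquad\mathcal L\beta_i=-\tfrac12\Gamma(\beta_i).\tag{9}$$

Write $\Delta_i=\Gamma(\alpha_i)+\Gamma(\beta_i)$, $\Delta_0=0$ and $\Delta=\sum_i\Delta_i$. The next lemma is where the constraints (5) enter.

**Lemma 3.3** *At every state,*

$$\sum_j\xi_j^2\le\frac{80}\delta\big(\Delta+|B|\big)+34\sum_j\omega_j\xi_j^2.$$

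*Proof.* The first identity in (5) reads $D_i\log\rho_i+\lambda_iD_0\log\sigma_i=0$. Thus

$$\eta_i:=\xi_i+\lambda_i\xi_0=-D_i\alpha_i-\lambda_iD_0\beta_i.$$

By the Cauchy–Schwarz inequality and $r_j\ge\frac12$, we have $\eta_i^2\le2(1+\lambda_i^2)\Delta_i$. Consequently,

$$\xi_i^2\le4(1+\lambda_i^2)\Delta_i+2\lambda_i^2\xi_0^2.\tag{10}$$

For $i\in I\setminus B$, this gives

$$\xi_i^2\le36\Delta_i+16p_i\xi_0^2.\tag{11}$$

Let $i\in B$. If $W_i\ge1$, then $\omega_i\ge\frac12$. If $W_i<1$, then $\lambda_i^2\le1/\delta$ and, by (6), $\lambda_i^2\xi_0^2\le4/\delta$. Using (10) in the second case, we get in both cases

$$\xi_i^2\le\frac8\delta(\Delta_i+1)+2\omega_i\xi_i^2.\tag{12}$$

It remains to estimate $\xi_0$. Suppose first that $B=\emptyset$. As $t_i^{-1/2}$ is proportional to $\sqrt{p_i}$, the second identity in (5) says that $\sum_i\sqrt{p_i}\,\xi_i=0$. Therefore

$$\xi_0\sum_ip_ie^{\ell_i}=\sum_i\sqrt{p_i}\,\eta_i.$$

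The sum on the left is at least $1/e$, so $\xi_0^2\le e^2\sum_i\eta_i^2\le144\Delta$.

If $B\ne\emptyset$, then either $\omega_0\ge\frac12$, or $\Phi_0<1/\delta$ and (6) gives $\xi_0^2\le4|B|/\delta$. In all cases,

$$\xi_0^2\le144\Delta+\frac4\delta|B|+2\omega_0\xi_0^2.\tag{13}$$

Summing (11) and (12) yields

$$\sum_j\xi_j^2\le17\xi_0^2+\frac8\delta(\Delta+|B|)+2\sum_i\omega_i\xi_i^2,$$

and (13) completes the proof. □

We next construct functions that absorb the terms $|B|$ and $\omega_j\xi_j^2$ in Lemma 3.3.

**Lemma 3.4** *Let $F=\sum_i\sqrt{1+\ell_i^2}$ and $G=\sum_j\log(1+W_j)$. At every state,*

*(i) $\mathcal LF\le\frac32\Delta-\frac13|B|$;*

*(ii) $\mathcal LP_j\le\frac12$ for every $j$;*

*(iii) $\mathcal LG\le5\Delta+\frac32|B|+\frac1{20000}-\frac1{32}\sum_j\omega_j\xi_j^2$.*

*Proof.* *(i)* The function $g(y)=\sqrt{1+y^2}$ satisfies $|g'|\le1$ and $0\le g''\le1$. By (9),

$$\mathcal L\ell_i=\tfrac12\big(\Gamma(\alpha_i)-\Gamma(\beta_i)\big)-\kappa_i,$$

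and $\Gamma(\ell_i)\le2\Delta_i$. Thus (7) gives $\mathcal Lg(\ell_i)\le\frac32\Delta_i-\frac12|g'(\ell_i)|$. For $i\in B$ we have $|g'(\ell_i)|>\frac23$.

*(ii)* For $\phi(y)=e^{y^2/4}$, differentiation under the integral in (8) gives

$$\mathcal LP_j=\frac{r_j}2\big\langle\phi''(\zeta_j)-\zeta_j\phi'(\zeta_j)\big\rangle=r_j\Big\langle\Big(\frac14-\frac{\zeta_j^2}8\Big)\phi(\zeta_j)\Big\rangle\le\big\langle h(\phi(\zeta_j))\big\rangle,$$

where $h(y)=y(\frac38-\frac14\log y)$. The function $h$ is concave, with maximum $\sqrt e/4<\frac12$. This proves (ii). By Jensen's inequality, it also proves

$$\frac{\mathcal L\Phi_j}{\Phi_j}\le\frac38-\frac14\log\Phi_j.\tag{14}$$

*(iii)* By (7),

$$\mathcal L\log(1+W_j)=\omega_j\,\mathcal L\log W_j+\tfrac12\omega_j(1-\omega_j)\,\Gamma(\log W_j).$$

We also have

$$\Gamma(\log W_j)\le\frac{\Gamma(\log\lambda_j^2)}{\omega_j}+\frac{\Gamma(\log\Phi_j)}{1-\omega_j},\qquad\mathcal L\log\Phi_j=\frac{\mathcal L\Phi_j}{\Phi_j}-\tfrac12\Gamma(\log\Phi_j).$$

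On substitution, the terms $\Gamma(\log\Phi_j)$ cancel and leave

$$\mathcal L\log(1+W_j)\le\omega_j\Big(\mathcal L\log\lambda_j^2+\frac{\mathcal L\Phi_j}{\Phi_j}\Big)+\tfrac12\Gamma(\log\lambda_j^2).$$

Since $\log\lambda_i^2=2(\beta_i-\alpha_i)+\log t_i-\log t_0$ and $\lambda_0=1$, every $j$ satisfies

$$\mathcal L\log\lambda_j^2\le\Delta_j+1,\qquad\Gamma(\log\lambda_j^2)\le8\Delta_j.$$

Using (14) and then (6), we obtain

$$\begin{aligned}\mathcal L\log(1+W_j)&\le5\Delta_j+\omega_j\Big(\frac{11}8-\frac14\log\Phi_j\Big)\\&\le5\Delta_j-\frac{\omega_j\xi_j^2}{32}+\frac{\omega_j}8\,(12-\log\Phi_j).\end{aligned}$$

The last term is positive only if $\Phi_j<e^{12}$. As $\omega_j\le\min\{1,W_j\}$, it is at most $\frac32\min\{1,e^{12}\delta\lambda_j^2\}$. Its sum over $B$ is therefore at most $\frac32|B|$. The remaining indices, including $0$, satisfy $\sum\lambda_j^2\le9$ and contribute at most $\frac{27}2e^{-13}<\frac1{20000}$. □

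*Proof of Theorem 3.1.* Put $K=61/\delta$ and

$$U=\log u+1000\,G+3KF+11K\sum_i(\alpha_i+\beta_i)+\frac1{10(m+1)}\sum_jP_j+\frac14\log\theta.$$

We apply a minimum principle to $U$ on

$$\Omega=\Big\{(z,\theta,s)\ \Big|\ z\in\mathbb R^{m+1},\ 1\le\theta\le N^2,\ \|s\|\le\tfrac12\log(N^2/\theta)\Big\}.$$

*Step 1: $\mathcal LU<0$.* By (9), $\mathcal L\log u\le\frac34\sum_j\xi_j^2$. Since $\frac34\cdot34<\frac{1000}{32}$, Lemmas 3.3 and 3.4(iii) give

$$\mathcal L(\log u+1000\,G)\le K(\Delta+|B|)+\tfrac1{20}.$$

By Lemma 3.4(i) and (9),

$$\mathcal L\Big(3KF+11K\sum_i(\alpha_i+\beta_i)\Big)\le-K(\Delta+|B|).$$

With Lemma 3.4(ii) and $\mathcal L\log\theta=-1$, this yields $\mathcal LU\le\frac1{20}+\frac1{20}-\frac14<0$.

*Step 2: a lower estimate for $U$.* Every $w\in E$ lies in an axis-parallel box contained in $E$ with side lengths $\min\{1,\sqrt{t_j}\}$. On this box, $\zeta_j^2/2\le\zeta_j(w)^2+1$. Integrate the Gaussian over the box, take logarithms, and average over $w$. The result is

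$$\log u\ge-\frac12\sum_j\log^+t_j-\sum_j\langle\zeta_j^2\rangle-C.$$

Furthermore, $P_j/(10(m+1))\ge2\langle\zeta_j^2\rangle-C$ and $|s_i|\le\alpha_i+\beta_i+|\ell_i|$. Hence, on $\Omega$,

$$U\ge\sum_j\langle\zeta_j^2\rangle+\sum_i|s_i|-\frac12\sum_j\log^+t_j-C.\tag{15}$$

If $\theta=1$, then $\sum_j\log^+t_j\le2\sum_i|s_i|+\log m$, and so $U\ge-C$.

*Step 3: $U\ge-C$ on all of $\Omega$.* The function $U$ is invariant under translation of $z$ along $\mathbf d$, and $(\theta,s)$ ranges over a compact set. The set $E$ lies within a bounded distance of $\mathbb R\mathbf d$. Thus (15) shows that $U\to\infty$ as $\operatorname{dist}(z,\mathbb R\mathbf d)\to\infty$, and $U$ attains its minimum on $\Omega$.

Suppose that $\theta>1$ at a minimizer. There $D_jU=0$ and $D_j^2U\ge0$ for all $j$. With $\kappa=(\kappa_i)$ evaluated at the minimizer, the path $y\mapsto(z,\theta e^{-y},s+y\kappa)$ stays in $\Omega$ for small $y\ge0$. So the derivative of $U$ along it is nonnegative at $y=0$. Together these facts give $\mathcal LU\ge0$, contradicting Step 1. The minimum is therefore attained at $\theta=1$, where Step 2 applies.

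*Step 4: evaluation at $(z,\theta,s)=(0,N^2,0)$.* Here $t_i=N^2$ and $t_0=mN^2$. Summing over a grid of cubes of side $N$ and using Lemma 3.2, we find that $u$, $\rho_i$ and $\sigma_i$ are all at most $C/N$.

The integer points $\hat a+k\mathbf d$, with $a\in A$ and $k\in\{0,\dots,N\}$, are distinct by (4) and have norm at most $CN$. The unit cubes centred at them lie in $E$, so

$$u\ge|A|N^{-m}/C.$$

On the other hand, $E$ has volume at most $C|A|N$ in each cube of side $N$. Summing over the grid again gives $uP_j\le C|A|N^{-m}$, and so $P_j\le C$.

Put $J=\log(N^{m-1}/|A|)$. We have shown that $0\le\alpha_i,\beta_i\le J+C$. In particular, $J\ge-C$ and $|\ell_i|\le J+C$. It follows that $F\le mJ+C$ and $G\le2mJ+C$. By Step 3,

$$-C\le U(0,N^2,0)\le-\log N+26KmJ+\tfrac12\log N+C.$$

Hence $J\ge(\log N)/(52Km)-C$. This is the assertion for $N\ge2$, with $c=1/(52K)>10^{-15}$. The case $N=1$ is covered by enlarging $C_m$. □

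We can now answer Q1 and Q2.

**Theorem 3.5** *Let $m\ge3$, and let $c$ be the constant of Theorem 3.1.*

*I. The relations (1) hold. In particular, $d_m$ is discontinuous at $m-1$.*

*II. Every problem $(f,X)$ satisfies*

$$\dim_H\,f\Big(\bigcup_{0<M<m-1}\mathcal G_{M,0}(f,X)\Big)\le m-1-\frac cm.$$

*III. Let $M<m-1$, $f(X)\subseteq[0,1]^m$, $0<\tau\le1$ and $\|\epsilon\|\le\tau$. Then $f(\mathcal G_{M,\epsilon}(f,X))$ can be covered by at most $C_{m,M}\,\tau^{-(m-1-c/m)}$ cubes of side $\tau$, where $C_{m,M}$ depends only on $m$ and $M$.*

*Proof.* Part I combines Proposition 2.3, Theorems 2.4 and 3.1, and Remark 1. The union in Part II is increasing in $M$, so it can be taken along a sequence, and countable stability applies. Part III follows from Proposition 2.2 and Theorem 3.1. □

## 4. Concluding remarks

For $m\ge3$ criteria, the results describe what is lost when the bound $m-1$ of [2, Proposition 2.4] is lowered.

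1. At $M=m-1$, a frontier of full dimension can consist of proper outcomes. Under any smaller bound, the proper outcomes of every problem have dimension at most $m-1-c/m$.
2. The order $1/m$ cannot be improved for bounds close to $m-1$. This remains true for linear criteria on compact sets and for Lipschitz criteria on a cube.
3. For criteria with values in $\{0,\dots,N\}$, requiring trade-offs to be strictly below $m-1$ reduces the largest number of outcomes from order $N^{m-1}$ to $N^{m-1-\gamma_m+o(1)}$.

The constant $c$ obtained here is very small, and we have not tried to optimize it. We have not determined $\gamma_m$ exactly for any $m\ge3$, and we do not know whether $m\gamma_m$ converges.
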